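\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\dcol}{\bar\delta_{\mathrm{col}}}
\newcommand{\sd}{\operatorname{sd}}

\title{Social Networks of LLM Agents:\\ A Short Proof of the Two-Regime Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population of language-model agents may pool what its members know, or it may
follow a few of them. Liu, Xiong, Zhang and Tang showed that in their
\textsc{SNLA} model the width of attention decides between these outcomes. Their
proof passes through row estimates for the softmax, a maximum principle, and a
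perturbation identity for the deviation matrix. We prove their theorem in full
without these lemmas. One entrywise bound on the influence matrix, averaged
against its own stationary distribution, reduces each regime to a few lines. The
bounds also improve. Under wide attention, the relaxation time of the graph
replaces a condition number that can be larger by an unbounded factor. Under
narrow attention, $2/(1-\rho)^2$ becomes $2(1+\rho)^2$, with no restriction on
$\rho$. We also obtain their equalization theorem from a one-step recursion,
with one error term fewer.
\end{abstract}

\section{Introduction}

When large language model (LLM) agents exchange opinions, how many independent
signals is their consensus worth? In the classical averaging model
\cite{degroot,golub}, the answer is the effective sample size $1/\|\nu\|_2^2$,
where $\nu$ is the stationary distribution of the influence matrix. It equals
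the population size $n$ when all agents count equally, and it stays bounded when
a few agents hold most of the weight.

Liu, Xiong, Zhang and Tang \cite{snla} model limited attention by taking the
influence matrix $C$ to be a softmax of scores at temperature $\beta$. Their
main result is a \emph{two-regime theorem}. For large $\beta$ on an undirected
graph, $\nu$ approaches the normalized degree vector at an explicit rate. For
small $\beta$, a dominant pair of agents keeps the effective sample size
bounded.

Their proof, the only one we know, treats the wide regime as a general matrix
perturbation problem. It bounds the $\ell_1$ distance between each row of $C$
and the corresponding row of the random walk $P$ on the graph. It then develops
Perron--Frobenius facts and an exact perturbation identity to carry this
estimate from matrices to stationary distributions.

The softmax supplies more than a row estimate, and keeping the extra information
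shortens the argument. Entry by entry, $|C-P|\le\eps C$ for an explicit $\eps$.
Because the right side is a multiple of $C$ itself, stationarity turns this into
\[
|\nu-P^\top\nu|\le\eps\nu .
\]
So $\nu$ is almost stationary for the walk, and the spectral gap places it near
the degree vector. In the narrow regime, the same averaging is applied to a
lower bound on the largest entry of each row.

This paper makes three contributions.\\
$\triangleright$ \textbf{A direct proof of both regimes.} We prove the
two-regime theorem (Theorem~\ref{thm:beta}) in Appendix~\ref{app:beta}, with no
auxiliary lemma. The only outside facts used are the Cauchy--Schwarz inequality
and the diagonalization of a self-adjoint matrix.\\
$\triangleright$ \textbf{Stronger conclusions from the same lines.} Both
estimates improve. On regular expanders with bounded score ratios, the effective
sample size is already linear in $n$ at a width independent of $n$
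(Corollary~\ref{cor:regular}).\\
$\triangleright$ \textbf{Equalization by one recursion.} A forward induction
replaces the expansion into matrix products in \cite{snla} and removes the term
$T\lambda^T$ from its bound (Theorem~\ref{thm:eq}).

\section{Related Work}

\noindent\textbf{Social networks.}
Repeated averaging of opinions is due to DeGroot \cite{degroot}, and its
anchored form to Friedkin and Johnsen \cite{fj}. Golub and Jackson \cite{golub}
related the accuracy of consensus to the spread of the stationary distribution.
The model studied here and the original forms of all three theorems are from
\cite{snla}. Our narrow-regime argument keeps their idea of summing the
stationarity equation over a set of agents. Our proof of the bridge theorem is
their contraction argument, included because Theorem~\ref{thm:eq} uses it.

\smallskip\noindent\textbf{Perturbation of Markov chains.}
The identity used in \cite{snla} belongs to the theory of Schweitzer
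\cite{schweitzer} and Meyer \cite{meyer}. Entrywise perturbations were studied
by O'Cinneide \cite{ocinneide} and by Thiede, Van Koten and Weare \cite{thiede}.
The inductive accumulation of one-step errors in Theorem~\ref{thm:eq} is a
standard device for contracting chains; see Mitrophanov \cite{mitrophanov}.

\smallskip\noindent\textbf{Spectral-gap estimates.}
The closest precedent for our wide-regime argument is that of Negrea and
Rosenthal \cite[Proposition~5]{negrea}. They perturb a reversible chain in
$L^2$ operator norm and bound the change in its stationary law by an inequality
of the form \eqref{eq:gap} below. Chen, Fan, Ma and Wang \cite{chen} give a
related eigenvector bound. That use of the gap is therefore not new, and we
derive it in place. What we add is that the softmax provides its input
pointwise, with no operator norm to estimate, and that it yields the bound of
\cite{snla} for every $\beta$, on bipartite graphs as well.

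\section{Problem Formulation}

This section fixes the model of \cite{snla} and its constants. We take $n\ge2$,
since a single agent is trivial. Absolute values and inequalities between
vectors or matrices are entrywise. For a matrix, $\|\cdot\|_\infty$ is the
largest absolute row sum.

\subsection{Realized Influence and Consensus}

\paragraph{Scores and attention.}
Let $\bar W$ be a row-stochastic exposure matrix whose support
$B_{ij}=\one\{\bar W_{ij}>0\}$ is irreducible. Put $d_i=\sum_jB_{ij}$,
$D=\operatorname{diag}(d)$ and $d_{\max}=\max_id_i$. For $\zeta\in[0,1)$ and
$\beta>0$, social power, scores and realized influence are
\[
\pi^\top=\frac{1-\zeta}{n}\sum_{k\ge0}\zeta^k\one^\top\bar W^k,
\qquad s_{ij}=\bar W_{ij}\pi_j,
\qquad C_{ij}=\frac{s_{ij}^{1/\beta}}{\sum_k s_{ik}^{1/\beta}} .
\]
The term $k=0$ makes $\pi$ positive, so $s$ and $C$ have support $B$. The
\emph{consensus weight} $\nu=\nu(\beta)$ is the probability vector with
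$C^\top\nu=\nu$, and $\Neff(\beta)=1/\|\nu\|_2^2$. Our proof applies to any
stationary probability vector and uses neither its uniqueness nor its
positivity.

\paragraph{Constants.}
The \emph{log-spread} $L$ is the largest value of $\log(s_{ik}/s_{ij})$ over
$B_{ij}=B_{ik}=1$. The \emph{dominance gap} $\underline g$ is the minimum over
rows of the log-ratio of the largest score to the second largest, taken as
$+\infty$ in a row with $d_i=1$. Write
\[
\eps=e^{L/\beta}-1,\qquad \rho=(d_{\max}-1)e^{-\underline g/\beta}.
\]
For symmetric $B$, put $P=D^{-1}B$, $m=\sum_id_i$ and $\nu^\star=d/m$. The
\emph{spectral gap} $\gamma$ is the second smallest eigenvalue of $I-P$. The
condition number in \cite{snla} is
\[
\kappa_B=\|H\|_\infty,\qquad
H=(I-P+\one\nu^{\star\top})^{-1}-\one\nu^{\star\top}.
\]
The proof shows that $\gamma>0$ and that this inverse exists.

\subsection{Opinion Dynamics}

The two companion theorems concern an arbitrary sequence of row-stochastic
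matrices $C(t)$. Let $\Lambda=\operatorname{diag}(\lambda_i)$ with
$0\le\lambda_i\le\lambda_{\max}<1$. The agents' beliefs $b(t)$ and the
\emph{proxy} $b^{\BR}(t)$ both start at $b^0$. For $t<T$,
\[
b^{\BR}(t+1)=(I-\Lambda)b^0+\Lambda C(t)b^{\BR}(t),
\qquad
\bigl\|b(t+1)-(I-\Lambda)b^0-\Lambda C(t)b(t)\bigr\|_\infty\le\delta .
\]
With $u=\one/n$, the collective estimates are $\hat\theta_T=u^\top b(T)$ and
$\hat\theta_T^{\BR}=u^\top b^{\BR}(T)=q_T^\top b^0$. The \emph{column defect} is
$\dcol=\max_{t<T}\|u^\top C(t)-u^\top\|_1$.

Statements about moments use the assumptions of \cite{snla}. The initial
beliefs are independent with a common mean and variance $\sigma^2$, and they are
independent of $\{C(t)\}$. The constant $\delta$ bounds the residuals almost
surely. Moments are conditional on $\{C(t)\}$.

\section{Proposed Methodology}

We first record the formula behind both regimes and then state the results.

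\subsection{The Reciprocal of Realized Influence}

Whenever $B_{ij}=1$, the definition of $C$ reads
\begin{equation}\label{eq:recip}
\frac1{C_{ij}}=\sum_{k:\,B_{ik}=1}\Bigl(\frac{s_{ik}}{s_{ij}}\Bigr)^{1/\beta}.
\end{equation}
Under wide attention, all $d_i$ terms are close to one. Under narrow attention,
with $j$ the best source of $i$, one term equals one and the others are small.
In each case we average the resulting bound on $C_{ij}$ with the weights
$\nu_i$.

\subsection{Theoretical Guarantees}

The statements follow the order of \cite{snla}, and the proofs are in the
appendices. The main result is Theorem~\ref{thm:beta}, which does not depend on
the other two.

\begin{theorem}[Bridge]\label{thm:bridge}
For all $t\le T$, $\|b(t)-b^{\BR}(t)\|_\infty\le\delta/(1-\lambda_{\max})$.
\end{theorem}

\begin{theorem}[Attention width]\label{thm:beta}
Let $B$ be irreducible and $\zeta\in[0,1)$.
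\begin{enumerate}
\item \emph{(Wide.)} Suppose $B=B^\top$. As $\beta\to\infty$,
\[
C\to D^{-1}B,\qquad \nu\to\nu^\star,\qquad
\Neff(\beta)\to\frac{(\sum_id_i)^2}{\sum_id_i^2},
\]
and the last limit is $n$ exactly when all degrees are equal. For every
$\beta>0$,
\[
\bigl|\|\nu\|_2^2-\|\nu^\star\|_2^2\bigr|
\le\frac2\gamma\,(e^{L/\beta}-1)\le2\kappa_B\,(e^{L/\beta}-1).
\]
\item \emph{(Narrow.)} Suppose each row of scores has a unique maximizer
$j_i^\star$, with $j_i^\star=h$ for $i\ne h$ and $j_h^\star=g\ne h$. For every
$\beta>0$,
\[
\Neff(\beta)\le2(1+\rho)^2 .
\]
In particular, $\Neff(\beta)\le2/(1-\rho)^2$ if $\rho<1$, and
$\Neff(\beta)\le9/2<8$ if $\rho\le1/2$. For $d_{\max}\ge2$, the last condition
is $\beta\le\underline g/\log(2(d_{\max}-1))$.
\end{enumerate}
\end{theorem}

This contains every assertion of the two-regime theorem of \cite{snla}, under
the same hypotheses. Its proof also gives a relative estimate.

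\begin{corollary}[Wisdom at finite width]\label{cor:regular}
If $B$ is symmetric, irreducible and degree-regular, then
$\Neff(\beta)\ge n\,(1-\eps^2/\gamma^2)$ for every $\beta>0$.
\end{corollary}

Thus $\Neff(\beta)\ge3n/4$ once $\beta\ge L/\log(1+\gamma/2)$. The additive
bound of \cite{snla} guarantees an effective sample size linear in $n$ only when
$\kappa_B\eps=O(1/n)$.

\begin{theorem}[Equalization]\label{thm:eq}
Let $\Lambda=\lambda I$ with $\lambda\in[0,1)$. For every $T$,
\[
\|q_T-u\|_1\le\frac{\lambda\,\dcol}{1-\lambda},
\qquad
\Bigl|\sd(\hat\theta_T)-\frac{\sigma}{\sqrt n}\Bigr|
\le\frac{\delta+\sigma\lambda\,\dcol}{1-\lambda}.
\]
If all $C(t)$ are doubly stochastic, then $q_T=u$, so $1/\|q_T\|_2^2=n$ and
$\operatorname{Var}(\hat\theta_T^{\BR})=\sigma^2/n$.
\end{theorem}

The corresponding bounds in \cite{snla} have $\lambda/(1-\lambda)+T\lambda^T$
in place of $\lambda/(1-\lambda)$.

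\section{Conclusion}

Both regimes of \textsc{SNLA} follow from formula \eqref{eq:recip} and the
equation $C^\top\nu=\nu$. Keeping the estimates entrywise until stationarity is
applied removes the perturbation lemmas and improves the constants. These
results concern the mathematical model, and we make no empirical claim about
LLM populations.

\clearpage
\appendix
\begin{center}{\LARGE\textbf{Supplementary Materials}}\end{center}

\section{Proof of Theorem~\ref{thm:bridge} (Bridge)}

\begin{proof}
The error $e(t)=b(t)-b^{\BR}(t)$ starts at zero and satisfies
$\|e(t+1)\|_\infty\le\delta+\lambda_{\max}\|e(t)\|_\infty$. By induction it
never exceeds $\delta/(1-\lambda_{\max})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:beta} (Attention Width)}\label{app:beta}

\subsection{The two regimes}

\begin{proof}
\textbf{Wide attention.}

\emph{Step 1 (almost stationarity).} If $B_{ij}=1$, then \eqref{eq:recip} shows
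that $P_{ij}/C_{ij}$ is an average of $d_i$ numbers in
$[e^{-L/\beta},e^{L/\beta}]\subseteq[1-\eps,1+\eps]$. Hence $|C-P|\le\eps C$,
which gives $C\to P$, and
\[
|\nu-P^\top\nu|=|(C-P)^\top\nu|\le\eps\,C^\top\nu=\eps\nu .
\]
Put $f_j=\nu_j/\nu_j^\star$. Symmetry of $B$ gives
$(P^\top\nu)_j=\frac1m\sum_iB_{ji}f_i=\nu_j^\star(Pf)_j$, so
$|(I-P)f|\le\eps f$.

\emph{Step 2 (the gap).} Use the inner product
$\langle x,y\rangle=\sum_i\nu_i^\star x_iy_i$, with norm $\|\cdot\|_\star$.
Since
\[
\langle x,(I-P)y\rangle=\frac1{2m}\sum_{i,j}B_{ij}(x_i-x_j)(y_i-y_j)
\]
and the graph is connected, $I-P$ is self-adjoint and positive semidefinite,
with the constants as its kernel. Its least eigenvalue on $\one^\perp$ is
therefore $\gamma>0$. As $f-\one\in\one^\perp$, the distance
$r=\|f-\one\|_\star$ satisfies
\begin{equation}\label{eq:gap}
\gamma r\le\|(I-P)f\|_\star\le\eps\|f\|_\star\le\eps(1+r).
\end{equation}

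\emph{Step 3 (the estimate).} The map $t\mapsto t^2-t$ is $1$-Lipschitz on
$[0,1]$, and $\nu$ and $\nu^\star$ both sum to one. With Cauchy--Schwarz this
gives
\[
\Delta:=\bigl|\|\nu\|_2^2-\|\nu^\star\|_2^2\bigr|\le\|\nu-\nu^\star\|_1\le r .
\]
Also $\Delta\le1$, as both squared norms lie in $[0,1]$. So by \eqref{eq:gap},
\[
\Delta\le\min\{1,r\}\le\frac{2r}{1+r}\le\frac{2\eps}{\gamma}.
\]
As $\beta\to\infty$ we have $\eps\to0$, hence $r\to0$, $\nu\to\nu^\star$ and
$\Neff\to m^2/\sum_id_i^2$. By the equality case of Cauchy--Schwarz, this limit
is $n$ exactly when $d$ is constant.

\emph{Step 4 (the constant).} The matrix $I-P+\one\nu^{\star\top}$ fixes $\one$
and equals $I-P$ on $\one^\perp$. So $H$ exists and inverts $I-P$ on
$\one^\perp$. Thus $1/\gamma$ is an eigenvalue of $H$, and
$1/\gamma\le\|H\|_\infty=\kappa_B$.

\medskip\noindent\textbf{Narrow attention.}
Take $j=j_i^\star$ in \eqref{eq:recip}. One term is $1$ and the other $d_i-1$
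are at most $e^{-\underline g/\beta}$, so $C_{ij_i^\star}\ge1/(1+\rho)$. Since
$j_i^\star\in\{h,g\}$,
\[
\nu_h+\nu_g=\sum_i\nu_i(C_{ih}+C_{ig})\ge\frac1{1+\rho},
\qquad
\|\nu\|_2^2\ge\frac{(\nu_h+\nu_g)^2}{2}\ge\frac1{2(1+\rho)^2}.
\]
The remaining claims follow from $1+\rho\le1/(1-\rho)$ for $\rho<1$ and from the
definition of $\rho$.
\end{proof}

\subsection{Consequences}

Nothing in this subsection is needed for the theorem.

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
Here $\nu^\star=\one/n$, so $n/\Neff=\|f\|_\star^2=1+r^2$. By \eqref{eq:gap},
$\Neff/n=1-r^2/\|f\|_\star^2\ge1-\eps^2/\gamma^2$.
\end{proof}

\begin{remark}[The two condition numbers]
Let $x_i$ be the graph distance from $i$ to one end of a diameter. Then
$\|(I-P)x\|_\infty\le1$ and $H(I-P)x=x-\langle x,\one\rangle\one$, so
$\kappa_B$ is at least half the diameter. On a family of bounded-degree
expanders, $\kappa_B$ therefore grows at least like $\log n$, while $1/\gamma$
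stays bounded.
\end{remark}

\begin{remark}[The narrow limit]
The appendix of \cite{snla} also shows that $\nu$ tends to the uniform
distribution on $\{h,g\}$ as $\beta\to0$, and that $|\Neff-2|\le16\rho$ for
$\rho\le1/4$. Both follow from $C_{ij_i^\star}\ge1/(1+\rho)$. Stationarity gives
$\nu_h\ge(1-\nu_h)/(1+\rho)$ and $\nu_g\ge\nu_h/(1+\rho)$, so
\[
\min\{\nu_h,\nu_g\}\ge\frac1{(1+\rho)(2+\rho)}\ge\frac12-\frac{3\rho}4 .
\]
This proves the limit. It also gives
$\|\nu\|_2^2\le\max_j\nu_j\le\frac12+\frac{3\rho}4$, so $\Neff\ge2-3\rho$.
With Theorem~\ref{thm:beta}, we get $|\Neff-2|\le6\rho$ for $\rho\le1$.
\end{remark}

\section{Proof of Theorem~\ref{thm:eq} (Equalization)}

\begin{proof}
\emph{Step 1 (weights).} We have $b^{\BR}(t)=G_tb^0$, where $G_0=I$ and
$G_{t+1}=(1-\lambda)I+\lambda C(t)G_t$. Each $G_t$ is row-stochastic, so it does
not increase the $\ell_1$ norm of a row vector. With $q_t^\top=u^\top G_t$,
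\[
(q_{t+1}-u)^\top=\lambda\bigl[(u^\top C(t)-u^\top)G_t+(q_t-u)^\top\bigr].
\]
Hence $\|q_{t+1}-u\|_1\le\lambda(\dcol+\|q_t-u\|_1)$, and induction from
$q_0=u$ gives the first bound. In the doubly stochastic case $\dcol=0$, so
$q_T=u$ and the variance is $\sigma^2\|u\|_2^2=\sigma^2/n$.

\emph{Step 2 (standard deviation).} Standard deviation is a seminorm, and
$\sd(u^\top b^0)=\sigma/\sqrt n$. By Theorem~\ref{thm:bridge},
\[
\Bigl|\sd(\hat\theta_T)-\frac\sigma{\sqrt n}\Bigr|
\le\sd(\hat\theta_T-\hat\theta_T^{\BR})+\sd\bigl((q_T-u)^\top b^0\bigr)
\le\frac{\delta}{1-\lambda}+\sigma\|q_T-u\|_2 .
\]
Step~1 and $\|\cdot\|_2\le\|\cdot\|_1$ give the second bound.
\end{proof}

\end{document}
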